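\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{A short proof of the stability of the Parisi solution of the
Sherrington--Kirkpatrick model, and its Hessian spectrum near $T=0$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the replica Hessian of the Sherrington--Kirkpatrick model in zero
field, with its spectrum defined by the usual continuation to zero replicas.
One identity for the product of two spins shows that every
longitudinal-anomalous block is a diagonal of replicon eigenvalues plus an
average of covariance matrices. It follows that the spectrum at the Parisi
solution is nonnegative at every temperature $T>0$. This contains the
stability near $T=0$ stated by Crisanti and De Dominicis. Their further
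statement, that only two eigenvalues survive in the region $T\ll x\le1$ of the
Parisi parameter, is false. To show this we use the continuity of the order
parameter $Q(x)$, which they assume and which is proved in a recent preprint
of Lopatto. For fixed $\bar x>0$, the spectrum restricted to $x\ge\bar x$
collapses to two values exactly when $Q(1^-)-Q(\bar x)=o(T^2)$. For small
fixed $\bar x$ and all sufficiently low $T$, it covers most of the interval
$[0,1]$ in both sectors.
\end{abstract}

\section{Introduction}

The Sherrington--Kirkpatrick (SK) model \cite{SK} is the basic mean-field
model of a spin glass. Its free energy was found by Parisi \cite{Par} as a
saddle point in the space of replica overlap matrices, and his formula was
proved by Guerra and Talagrand \cite{Gue,Tal}. The Hessian at this saddle
point supplies the masses for any expansion of a finite-dimensional model
around mean-field theory. The solution is called stable when none of these
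masses is negative.

The Hessian splits into a replicon sector and a longitudinal-anomalous (LA)
sector \cite{AT,TDK,DCT}. Close to the critical temperature, stability was
obtained by expanding in the order parameter \cite{TAK,DK,Gol}. At lower
temperatures the replicon sector is the better understood one. Its eigenvalues
have a closed form \cite{KD}, and the lowest of them vanish, by a
Ward--Takahashi identity \cite{DTK} or by differentiation of the saddle-point
equation (see, e.g., \cite{Jan}). The corresponding inequality is known
rigorously \cite{AC1,JT}. The convexity of the Parisi functional \cite{AC2}
concerns variations that keep the Parisi form of the matrix, and so does not
address the anomalous blocks.

Crisanti and De Dominicis \cite{CD0,CD} treated both sectors for $T\ll1$. They
used a boundary-layer analysis, differential equations for the four-spin
averages, Pankov's scaling form \cite{Pan}, the Ward--Takahashi identity and a
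numerical constant. They concluded that the solution is stable, and that in
the \emph{outer region} $T\ll x\le1$ the spectrum reduces to zero and one
positive number. We know of no other treatment of the anomalous blocks of the
SK model at low temperature.

Here we prove stability in both sectors, in zero field and at every $T>0$
(Theorem~\ref{th:stab}). The proof uses none of the ingredients just listed
and makes no assumption on the shape of the solution. Its only external input
is the standard regularity of Parisi's equation. The new step is to write
$\sigma^a\sigma^b=1-\frac12(\sigma^a-\sigma^b)^2$ and to centre both spins at
the magnetization of their last common ancestor. This is Hoeffding's
decomposition \cite{Hoe}, applied on the replica tree. It separates the two
sectors with no enumeration of four-replica geometries, and it exhibits the LA
kernel as a covariance. The block structure is due to \cite{TDK,DCT}, and we
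claim no novelty for it or for the replicon bound; both are rederived in a few
lines.

We do not prove the two-eigenvalue statement of \cite{CD}, because it is
false. For the continuous solution assumed in \cite{CD} and established in
\cite{Lop}, Theorem~\ref{th:outer} gives the exact condition under which the
collapse occurs, and shows that the outer region violates it.

Section~\ref{s:hess} defines the Hessian and its spectrum, and
Section~\ref{s:simple} looks at two elementary cases. Section~\ref{s:spin}
computes the spin averages. Sections~\ref{s:rep} and~\ref{s:LA} treat the two
sectors and complete the proof of stability. Section~\ref{s:outer}, which is
not needed for that proof, deals with the outer region, and
Section~\ref{s:end} concludes. The two appendices give proofs of known facts
about the Parisi measure.

\section{The free energy functional and its Hessian}
\label{s:hess}

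The Hamiltonian is $-N^{-1/2}\sum_{i<j}J_{ij}\sigma_i\sigma_j$, with
$\sigma_i=\pm1$ and independent standard Gaussian $J_{ij}$. With $n$ replicas
and $\beta=1/T$, the saddle point is sought for
\[
 \mathcal L(Q)=-\frac{\beta^2}{2}\sum_{a<b}(Q^{ab})^2
 +\ln\sum_{\sigma\in\{\pm1\}^n}
 \exp\Bigl(\beta^2\sum_{a<b}Q^{ab}\sigma^a\sigma^b\Bigr).
\]
The Hessian of $-\mathcal L/\beta^2$ is indexed by unordered pairs of distinct
replicas:
\begin{equation}\label{M}
 M^{ab;cd}=\delta_{\{a,b\},\{c,d\}}
 -\beta^2\bigl[\langle\sigma^a\sigma^b\sigma^c\sigma^d\rangle
 -\langle\sigma^a\sigma^b\rangle\langle\sigma^c\sigma^d\rangle\bigr].
\end{equation}
The brackets denote the average with the exponential weight above.

In Parisi's scheme with $R$ steps, the replicas are grouped in nested boxes.
A box of level $r$ has size $p_r$, where $n=p_0>p_1>\dots>p_{R+1}=1$. Let
$a\cap b$ be the deepest level at which $a$ and $b$ share a box, so that
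$a\cap a=R+1$. Then $Q^{ab}=Q_{a\cap b}$ for $a\ne b$, with
$0\le Q_0<\dots<Q_R\le1$. Throughout, $r,s,t,k,l$ denote levels and $q,u,v,w$
denote values of the overlap. We write $u\vee w=\max(u,w)$.

Let $\Pi_t$ be the projection of $\mathbb R^n$ that averages over each box of
level $t$. Put $\Pi_{-1}=0$, and let $V_k$ be the range of $\Pi_k-\Pi_{k-1}$.
A matrix with entries $h_{a\cap c}$ equals $\sum_tp_t(h_t-h_{t-1})\Pi_t$,
where $h_{-1}=0$. On $V_k$ it therefore acts as the number
\begin{equation}\label{rft}
 \hat h_k=\sum_{t=k}^{R+1}p_t\,(h_t-h_{t-1}),
\end{equation}
the replica Fourier transform of \cite{DCT}.

\subsection{The spectrum at $n=0$}
\label{s:def}

For integer box sizes, $M$ reduces to the replicon eigenvalues and to $R+2$
LA blocks of size $R+1$. They are given in \eqref{lamR} and \eqref{block}
below, by formulas that make sense for real $p_r$. As in \cite{TDK,DCT,CD},
the spectrum at $n=0$ is \emph{defined} by evaluating these formulas at
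\begin{equation}\label{cont}
 0=p_0<p_1<\dots<p_{R+1}=1 .
\end{equation}
The parameters then describe the probability measure
$\mu=\sum_r(p_{r+1}-p_r)\delta_{Q_r}$, which we call a step measure. For a
general probability measure $\mu$ on $[0,1]$ one uses the limits of the same
formulas as $R\to\infty$, namely \eqref{lam} and \eqref{L}. All our statements
concern this spectrum.

\subsection{The Parisi solution}

Given $\mu$, let $S$ be its support and $x(q)=\mu([0,q])$. Let $G$ solve
Parisi's equation
\begin{equation}\label{pde}
 \partial_qG=-\frac{\beta^2}{2}\bigl[G''+x(q)\,G'^2\bigr],\qquad
 G(1,y)=\ln(2\cosh y),
\end{equation}
where primes are derivatives in $y$. The \emph{Parisi measure} is the
minimizer of
\[
 \mathcal P(\mu)=G(0,0)-\frac{\beta^2}{2}\int_0^1q\,x(q)\,dq .
\]
We use the following standard facts from \cite{AC1}, which are collected in
\cite[Proposition~2.1]{Lop}.

\medskip\noindent\textbf{Regularity.} \emph{The function $G$ is even in $y$.
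Its $y$-derivatives of each positive order are jointly continuous and, at
fixed $\beta$, bounded uniformly in $\mu$. In particular $|G'|\le1$ and
$0<G''\le1$. When measures converge weakly, $G$ and each of its
$y$-derivatives converge uniformly.}

\section{Two simple cases}
\label{s:simple}

For $R=0$ the spins are independent given a common random magnetization $m$.
The eigenvalues of de Almeida and Thouless \cite{AT} at $n=0$ are
\begin{equation}\label{AT}
 \lambda_{\rm R}=1-\beta^2\E(1-m^2)^2,\qquad
 \lambda_{\rm LA}=\lambda_{\rm R}+2\beta^2\E\,m^2(1-m^2).
\end{equation}
The quantity $m^2(1-m^2)$ is the variance of $\frac12(\sigma-m)^2$ given $m$.
So the LA eigenvalue is the replicon eigenvalue plus a variance. We shall see
that this structure persists for every $R$.

Next take a diagonal element of \eqref{M}. If $Q^{ab}=q$, then
\begin{equation}\label{diag}
 M^{ab;ab}=1-\beta^2(1-q^2).
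\end{equation}
The argument of \cite{CD} replaces all overlaps in the outer region by the
largest one, on the ground that they differ by $O(T^2)$. By \eqref{diag}, a
difference of order $T^2$ changes the Hessian by an amount of order one. We
therefore make no such replacement.

\section{Spin averages}
\label{s:spin}

\subsection{The replica tree}

We use the familiar description by random fields on the tree of boxes
\cite{MV,CD}. Give each box of level $r\le R$ the field of its parent plus
$c_rz$, where $c_r=\beta\sqrt{Q_r-Q_{r-1}}$ and the $z$ are independent
standard Gaussians, of law $Dz$. For $r=0$ the parent field and $Q_{-1}$ are
zero. Let $X^a_r$ be the field of the level-$r$ box containing $a$, and weight
fields and spins jointly by $\exp\sum_a\sigma^aX^a_R$.

Integrating out the fields gives back the average $\langle\cdot\rangle$.
Integrating instead from the leaves upwards, a box of level $r$ with field $y$
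contributes $e^{p_rG_r(y)}$, where
\[
 G_R(y)=\ln(2\cosh y),\qquad
 e^{p_rG_{r-1}(y)}=\int e^{p_rG_r(y+c_rz)}\,Dz .
\]
The joint law is thus a Markov chain on the tree. Given the field $y$ of a box
of level $r-1$, its sub-boxes evolve independently of each other and of the
rest of the tree, with steps of law
\begin{equation}\label{step}
 e^{p_r[G_r(y+c_rz)-G_{r-1}(y)]}\,Dz .
\end{equation}
Given all fields, the spins are independent with means $\tanh X_R^a$.

Along one branch we obtain a chain $X_0,\dots,X_R,\sigma$. Let $\E_r$ be the
conditional expectation given $X_0,\dots,X_r$, and let $\E_{R+1}$ be the
identity. Define
\[
 m_r=\E_r\sigma,\qquad Y_r=\tfrac12(\sigma-m_r)^2,\qquad
 g^r_t=\E_rm_t^2-m_r^2\quad(t\ge r),\qquad
 N^{rs}_t=\Cov(\E_tY_r,\E_tY_s).
\]
A superscript $a$ will denote the copy of a variable on the branch of replica
$a$.

\begin{lemma}\label{lem:split}
We have $M=1-\beta^2(A+B)$, with $A$ and $B$ as follows. Let $r=a\cap b$ and
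$s=c\cap d$, and let $C\ni a$ and $C'\ni b$ be boxes of level $r+1$. Then
\[
 B^{ab;cd}=\sum_{i\in\{a,b\}}\ \sum_{j\in\{c,d\}}N^{rs}_{i\cap j}.
\]
The entry $A^{ab;cd}$ vanishes unless $\{c,d\}$ meets both $C$ and $C'$. If
$c\in C$ and $d\in C'$, it equals $\E[g^r_{a\cap c}\,g^r_{b\cap d}]$.
\end{lemma}

\begin{proof}
Since $m^a_r=m^b_r$,
\begin{equation}\label{key}
 \sigma^a\sigma^b=1-\tfrac12(\sigma^a-\sigma^b)^2=1-Y_r^a-Y_r^b+\eta^{ab},
 \qquad \eta^{ab}=(\sigma^a-m^a_r)(\sigma^b-m^b_r).
\end{equation}
The variable $\eta^{ab}$ has mean zero given everything outside the subtree
of $C$, and likewise for $C'$. A single branch misses at least one of these
two boxes. Hence $\eta^{ab}$ is orthogonal to every function of a single
branch, and the covariance in \eqref{M} equals
\[
 \langle\eta^{ab}\eta^{cd}\rangle+\Cov(Y^a_r+Y^b_r,\;Y^c_s+Y^d_s).
\]
Two branches $i,j$ are independent given their common part, so the second
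term is $B^{ab;cd}$. The first term vanishes if $\{c,d\}$ misses $C$ or $C'$.
Otherwise, given the fields down to level $r$, it factorizes over the two
boxes. The factor from $C$ is $\E_r(m_{a\cap c}-m_r)^2=g^r_{a\cap c}$, and
that from $C'$ is $g^r_{b\cap d}$.
\end{proof}

\subsection{One branch at $n=0$}

For any $\mu$, let $W$ be a Brownian motion and consider the diffusion
\cite{SD,AC2}
\[
 dX(q)=\beta^2x(q)\,G'(q,X(q))\,dq+\beta\,dW(q),\qquad X(0)=0 .
\]
Given $W$, draw a spin $\sigma$ with mean $\tanh X(1)$. Let $\E_q$ be the
conditional expectation given $W$ up to time $q$, and put
\[
 m(q)=G'(q,X(q)),\qquad \chi(q)=G''(q,X(q)),\qquad
 Y(q)=\tfrac12(\sigma-m(q))^2 .
\]
It\^o's formula and \eqref{pde} give
\begin{equation}\label{ito}
 dm=\beta\chi\,dW,\qquad d\chi=-\beta^2x\chi^2\,dq+\beta G'''\,dW .
\end{equation}
This is immediate for step measures and extends to all $\mu$ by approximation.
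Indeed, by Regularity and Gronwall's inequality, the processes driven by the
same $W$ converge uniformly when the measures converge weakly. Thus
$m(q)=\E_q\sigma$, and for $q\le u$
\begin{equation}\label{super}
 \chi(q)-\E_q\chi(u)=\beta^2\int_q^ux(v)\,\E_q\chi(v)^2\,dv
 =\int_q^ux(v)\,d_v\bigl[\E_qm(v)^2\bigr]\ \ge0 .
\end{equation}

For a step measure, $x=p_r$ on $[Q_{r-1},Q_r)$, where $e^{p_rG}$ solves the
backward heat equation. By Girsanov's formula, $X(Q_0),\dots,X(Q_R),\sigma$ is
then the chain \eqref{step} with the parameters \eqref{cont}. Since
$\chi(1)=1-m(1)^2$, equation \eqref{super} with $q=Q_{k-1}$ and $u=1$ reads
\begin{equation}\label{chi}
 \chi(Q_{k-1})=\sum_{t=k}^{R+1}p_t\,\E_{k-1}(m_t^2-m_{t-1}^2).
\end{equation}

\section{Replicon sector}
\label{s:rep}

By Lemma~\ref{lem:split}, $A$ is a direct sum over unordered pairs of sibling
boxes $C,C'$. If these have level $r+1$, it acts on
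$\mathbb R^C\otimes\mathbb R^{C'}$ as $\E[g^r\otimes g^r]$. We apply
\eqref{rft} inside each box, where the constant vectors correspond to $k=r+1$
because $g^r_r=0$. The eigenvalues of $1-\beta^2A$ are therefore
\begin{equation}\label{lamR}
 \lambda^r_{kl}=1-\beta^2\,\E[\hat g^r_k\,\hat g^r_l],\qquad
 r+1\le k,l\le R+1 .
\end{equation}
These are the replicon eigenvalues. At $n=0$, equation \eqref{chi} gives
$\hat g_k^r=\E_r\chi(Q_{k-1})$. With $q=Q_r$, $u=Q_{k-1}$ and $v=Q_{l-1}$ they
become
\begin{equation}\label{lam}
 \lambda(q;u,v)=1-\beta^2\,\E\bigl[\E_q\chi(u)\;\E_q\chi(v)\bigr],
 \qquad q,u,v\in S,\quad u,v\ge q .
\end{equation}
The right side is continuous in $(q,u,v)$ and converges uniformly when the
measures converge weakly. So \eqref{lam} is also the formula for $R=\infty$.

By \eqref{super} we have $0\le\E_q\chi(u)\le\chi(q)$. Together with
\eqref{ito}, this gives
\begin{equation}\label{edge}
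 \lambda(q;u,v)\ \ge\ \lambda(q;q,q)=1-\beta^2\E\chi(q)^2
 =\frac{d}{dq}\bigl[q-\E m(q)^2\bigr].
\end{equation}
For the Parisi measure,
\begin{equation}\label{opt}
 \E m(q)^2=q\quad\text{and}\quad\lambda(q;q,q)\ge0\qquad\text{for all }q\in S .
\end{equation}
These are the first- and second-derivative conditions at a minimum of a
function of one variable; see Appendix~\ref{a:opt}. The replicon sector is
therefore nonnegative.

\section{Longitudinal-anomalous sector}
\label{s:LA}

Return to integer box sizes. The LA sector is the span $\mathcal V$ of the
vectors
\begin{equation}\label{vec}
 f^{ab}=f_{a\cap b}\,(\epsilon_a+\epsilon_b),\qquad \epsilon\in V_k,\quad
 0\le k\le R+1 .
\end{equation}
On $C\times C'$ such a vector equals
$f_r(\epsilon\otimes1+1\otimes\epsilon)$. Hence $1-\beta^2A$ multiplies $f_r$
by $\lambda^r_{r+1,\,k\vee(r+1)}$.

To find the action of $B$, note that the indicator of $j\cap d=s$ is the
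matrix $p_s\Pi_s-p_{s+1}\Pi_{s+1}$. Therefore
\[
 \sum_{d:\,j\cap d=s}f^{jd}=-\omega^k_sf_s\,\epsilon_j,\qquad
 \omega^k_s=p_{s+1}(1+\mathbf 1_{s+1\ge k})-p_s(1+\mathbf 1_{s\ge k}).
\]
The remaining sum over $j$ is done by \eqref{rft}. So $M$ preserves the form
\eqref{vec}, and acts on $(f_0,\dots,f_R)$ by the block
\begin{equation}\label{block}
 \lambda^r_{r+1,\,k\vee(r+1)}\,\delta_{rs}+\beta^2\hat N_k^{rs}\,\omega_s^k .
\end{equation}
This is the block of \cite[eq.~(37)]{DCT}, whose kernel is
$-4\beta^2\hat N_k$ and whose weight $\delta_s^{(k-1)}$ is $-\omega^k_s$.

Nothing else occurs in the spectrum. The symmetric matrix $B$ has its range in
$\mathcal V$, so $M=1-\beta^2A$ on $\mathcal V^\perp$, the replicon
sector.\footnote{Every value \eqref{lamR} occurs on $\mathcal V^\perp$ once
each box has four or more sub-boxes: in a product eigenvector of $A$, replace
each constant factor by the difference of the indicators of two sibling boxes.}

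Now impose \eqref{cont}. The blocks $k=0$ and $k=1$ coincide, so let $k\ge1$
and $w=Q_{k-1}$. Let $\mu_w$ be the image of $\mu$ under $u\mapsto u\vee w$.
The weights $\omega^k_s$ are the masses at $Q_s$ of the positive measure
\[
 \omega_w=\mu+\mu_w .
\]
Substituting $p_t=\sum_{l<t}\mu(\{Q_l\})$ in \eqref{rft} gives
\[
 \hat N^{rs}_k=\sum_{l=0}^R\mu(\{Q_l\})
 \bigl(N^{rs}_{R+1}-N^{rs}_{l\vee(k-1)}\bigr),
 \qquad
 N^{rs}_{R+1}-N^{rs}_t=\E\bigl[(Y_r-\E_tY_r)(Y_s-\E_tY_s)\bigr].
\]
The block is thus the following self-adjoint operator on $L^2(\omega_w)$, for
$w\in S$:
\begin{equation}\label{L}
\begin{split}
 (L_wf)(q)&=\lambda(q;q,q\vee w)\,f(q)+\int K_w(q,q')\,f(q')\,\omega_w(dq'),\\
 K_w(q,q')&=\beta^2\int\E\bigl[(Y(q)-\E_uY(q))\,(Y(q')-\E_uY(q'))\bigr]\,
 \mu_w(du).
\end{split}
\end{equation}
The expectation is continuous in $(q,q',u)$. When the measures converge weakly
and $w$ converges, $K_w$ converges uniformly and $\omega_w$ weakly. So
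\eqref{L} is also the formula for $R=\infty$.\footnote{One may split a plateau
of the order parameter into several levels with equal $Q_r$. The kernel does
not distinguish these levels, so this only adds copies of the diagonal replicon
values to the spectrum of the block.}

\begin{theorem}[Stability]\label{th:stab}
Let $T>0$ and let the external field be zero. For every probability measure
$\mu$ on $[0,1]$, the spectrum of the Hessian, in the sense of
Section~\ref{s:def}, is real and has minimum
\[
 \lambda_*=\min_{q\in S}\bigl[1-\beta^2\E\chi(q)^2\bigr].
\]
For the Parisi measure, $\lambda_*\ge0$. If moreover its support is an
interval of positive length, then $\lambda(q;q,q)=0$ for all $q\in S$, and
zero belongs to the spectrum of every LA block.
\end{theorem}

\begin{proof}
By \eqref{edge}, the least replicon eigenvalue is $\lambda_*$. For
$f\in L^2(\omega_w)$ put $F=\int f(q)Y(q)\,\omega_w(dq)$. Then
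\begin{equation}\label{sos}
 (f,L_wf)=\int\lambda(q;q,q\vee w)\,f(q)^2\,\omega_w(dq)
 +\beta^2\int\E\,(F-\E_uF)^2\,\mu_w(du)\ \ge\ \lambda_*\|f\|^2 .
\end{equation}
This proves the first assertion, and \eqref{opt} gives the second.

Let $S$ be an interval of positive length. Then $\lambda(q;q,q)=0$ on $S$ by
\eqref{edge} and \eqref{opt}. Fix $q\in S$, and take for $f$ the normalized
indicators of shrinking punctured neighbourhoods of $q$. The integral term of
\eqref{L} tends to zero, because $K_w$ is bounded and $\int|f|\,d\omega_w\to0$.
Hence
\begin{equation}\label{weyl}
 \lambda(q;q,q\vee w)\in\operatorname{spec}L_w\qquad\text{for all }q\in S .
\end{equation}
The choice $q=w$ gives the value zero.
\end{proof}

\section{The outer region near $T=0$}
\label{s:outer}

From now on $T<1$ and $\mu$ is the Parisi measure. We use its shape:

\medskip\noindent\textbf{(C)} \emph{The support of $\mu$ is an interval
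$[0,q_c]$ with $0<q_c<1$, and $\mu$ has no atom in $[0,q_c)$.}

\medskip\noindent
This is the standing assumption of \cite{CD}. It is proved for every $T<1$ in
the preprint \cite[Theorem~1.1]{Lop}. Under (C), $x(q)$ maps $[0,q_c)$
bijectively onto an interval $[0,x_c)$. The order parameter $Q(x)$ is its
inverse, extended by $q_c$ on the plateau $x_c\le x<1$. By
Theorem~\ref{th:stab}, $\beta^2\E\chi(q)^2=1$ on $[0,q_c]$.

Put $\alpha=\beta^2(1-q_c)$. Since $x=1$ on $[q_c,1]$, we have
$G'(q_c,y)=\tanh y$. Hence $\chi(q_c)=1-m(q_c)^2$ and
$\alpha=\beta^2\E\chi(q_c)$. We shall use the bounds
\begin{equation}\label{alpha}
 1+x_c/2\le\alpha\le2
\end{equation}
of H.-B.~Chen \cite{Che}, whose proof is recalled in Appendix~\ref{a:alpha}.

Choose a lower edge $\bar x\in(0,x_c]$ for the outer region, and set
\[
 \bar q=Q(\bar x),\qquad I=[\bar q,q_c],\qquad \tau=\beta^2(q_c-\bar q).
\]
An edge beyond $x_c$ gives the same $I$ as $x_c$. Following \cite{CD}, the
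\emph{outer replicon eigenvalues} are those with $q\in I$. The \emph{outer
blocks} are the compressions of the $L_w$, $w\in I$, to functions supported in
$I$.

\begin{theorem}\label{th:outer}
Let $T<1$ and assume (C).
\begin{enumerate}
\item[(a)] The outer replicon eigenvalues lie in $[0,2\tau]$. Each outer block
is within $12\sqrt\tau+20\tau$, in operator norm, of a self-adjoint operator
of rank one with nonzero eigenvalue $(2-\bar x)(\alpha-1)>0$.
\item[(b)] If $\bar x<x_c$, the set of outer replicon eigenvalues and the
spectrum of the outer block $w=q_c$ both contain an interval $[0,\ell]$ with
\[
 \ell\ \ge\ \max\Bigl\{\frac{\bar x\,\tau}{8+4\tau},\ 1-(4/\tau)^{1/4}\Bigr\}.
\]
\item[(c)] Every $\bar x$ with $T^2\le\bar x<1/128$ satisfies $\bar x<x_c$ and
$\tau\ge(32\bar x)^{-1/2}-2$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with two estimates. Let $0\le q<u\le q_c$ and $\theta=\beta^2(u-q)$.
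Then
\begin{equation}\label{two}
 \bigl(1-\theta\,x(u)\bigr)\chi(q)\ \le\ \E_q\chi(u)\ \le\ \theta^{-1/2}.
\end{equation}
The lower bound follows from \eqref{super}, since
$\E_q\chi(v)^2\le\E_q\chi(v)\le\chi(q)$. For the upper bound, condition on the
past at time $q$ and on the Brownian bridge of $W$ over $[q,u]$. Then $X$ is a
function of the independent Gaussian $\xi=\beta(W(u)-W(q))$, of variance
$\theta$. The derivative $J=\partial X/\partial\xi$ solves
$\dot J=\beta^2x\chi J+(u-q)^{-1}$ with $J(q)=0$, so $J(u)\ge1$. The
conditional density of $X(u)$ is therefore at most $(2\pi\theta)^{-1/2}$, and
the bound follows from $\int G''dy\le2$.

Also, taking the expectation in \eqref{super},
\begin{equation}\label{mean}
 \beta^2\E\chi(u)=\alpha+\beta^2\int_u^{q_c}x(v)\,dv\le2+\beta^2(q_c-u).
\end{equation}

(a) For $q\in I$, the lower bound in \eqref{two} gives
$\lambda(q;u,v)\le1-(1-\tau)_+^2\le2\tau$. Write $m=m(q_c)$ and
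$Z=-m(\sigma-m)$. Then $Y(q_c)=\frac12(1-m^2)+Z$, and
\[
 \beta^2\E Z^2=\beta^2\E\bigl[\chi(q_c)-\chi(q_c)^2\bigr]=\alpha-1\le1 .
\]
For $q,u\in I$,
\[
 \bigl|Y(q)-Z-\tfrac12(1-m(u)^2)\bigr|\le2|m-m(q)|+|m-m(u)| .
\]
The right side has $L^2$ norm at most $3\sqrt\tau/\beta$, because
$\E(m-m(q))^2=q_c-q$. The contraction $1-\E_u$ fixes $Z$ and annihilates
$1-m(u)^2$. Hence $\beta\|Y(q)-\E_uY(q)-Z\|_2\le3\sqrt\tau$. For $w\in I$ the
probability measure $\mu_w$ is carried by $I$, so
\[
 |K_w(q,q')-(\alpha-1)|\le6\sqrt\tau+9\tau\qquad(q,q'\in I).
\]
Since $\omega_w(I)=2-\bar x$, comparison with the constant kernel $\alpha-1$
proves (a).

(b) Put $\ell=\lambda(\bar q;\bar q,q_c)$. On $I$ the continuous function
$\lambda(q;q,q_c)$ takes the values $\ell$ and $0$, and so all values in
between. These are outer replicon eigenvalues. By the argument for
\eqref{weyl}, they also lie in the spectrum of the outer block $w=q_c$.

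For $v\in I$ we have $\beta^2\E[\chi(\bar q)\chi(v)]\ge1-\ell\ge0$. By
\eqref{super}, the Cauchy--Schwarz inequality and \eqref{mean},
\[
 \ell=\beta^4\int_Ix(v)\,\E[\chi(\bar q)\chi(v)^2]\,dv
 \ \ge\ \bar x\,\tau\,\frac{(1-\ell)^2}{\beta^2\E\chi(\bar q)}
 \ \ge\ \frac{\bar x\,\tau\,(1-\ell)^2}{2+\tau}.
\]
This gives the first bound when $\ell\le1/2$, and that bound is trivial
otherwise. The second follows from Cauchy--Schwarz and \eqref{two}:
\[
 (1-\ell)^2\le\beta^2\,\E\bigl[(\E_{\bar q}\chi(q_c))^2\bigr]
 \le\alpha\,\tau^{-1/2}\le2\tau^{-1/2}.
\]

(c) Put $\tau_0=(32\bar x)^{-1/2}-2>0$ and $\theta=1/(2\bar x)$. Let
$u=q_c-\tau_0T^2$ and $q=u-\theta T^2$. We have $q\ge0$, because
$\beta^2q_c=\beta^2-\alpha\ge1/\bar x-2\ge\tau_0+\theta$. By both bounds in
\eqref{two} and by \eqref{mean},
\[
 \bigl(1-\theta\,x(u)\bigr)_+^2\le\beta^2\,\E\bigl[(\E_q\chi(u))^2\bigr]
 \le(2+\tau_0)\,\theta^{-1/2}=\tfrac14 .
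\]
Thus $x(u)\ge1/(2\theta)=\bar x$. It follows that $\bar x<x_c$ and
$Q(\bar x)\le u$.
\end{proof}

Let $T\to0$ with $\bar x$ bounded away from zero. By (a) and (b), the outer
spectrum collapses to two values if and only if $\tau\to0$. This holds on the
plateau, where $\tau=0$. The positive value stays away from zero, since (c)
and \eqref{alpha} give $\alpha-1\ge1/256$ for $T^2<1/128$.

By (c), the collapse fails for every fixed $\bar x<1/128$. For example, with
$\bar x=10^{-6}$ both sectors contain $[0,0.6]$ for all $T\le10^{-3}$. If
$T\ll\bar x\to0$, so that $I$ exhausts the outer region, then $\ell\to1$.
Since $\tau$ grows as $\bar x$ decreases, the bands also persist in the inner
region $x=O(T)$, as stated in \cite{CD}.

The constant $1/128$ is crude. The expansion of $Q(x)$ adopted in \cite{CD},
which we have not used, gives $\tau\to c(\bar x^{-2}-x_c^{-2})$ with
$c\approx0.41$. If one accepts it, (b) rules out the collapse for every fixed
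$\bar x$ below the limiting breakpoint.

Finally, the positive eigenvalue in \cite{CD} is $(1-\bar x)(\alpha-1)$,
whereas ours is $(2-\bar x)(\alpha-1)$. The block weight is written there as
$\delta^{(k)}_s$, in place of the $\delta_s^{(k-1)}$ of \cite{DCT} and of
\eqref{block}. The factor $2$ in \eqref{AT} confirms the latter.

\section{Summary and conclusions}
\label{s:end}

The Parisi solution of the SK model in zero field is stable, in the replica
sense, at every positive temperature. The proof has three steps. The identity
\eqref{key} makes each LA block a replicon diagonal plus a covariance, as in
\eqref{sos}. The local susceptibility $\chi$ is a positive supermartingale, so
each replicon band lies above its edge $\lambda(q;q,q)$. Minimality of the
Parisi functional makes that edge nonnegative.

For the continuous solution both sectors reach zero, in agreement with
\cite{CD}. Their bands, however, do not collapse in the outer region as
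$T\to0$. The overlaps there are all close to $1$, but the Hessian resolves
differences of order $T^2$ between them. The resemblance to a
replica-symmetric spectrum, which \cite{CD} relates to the droplet picture, is
confined to overlaps within $o(T^2)$ of the largest one.

\appendix

\section{Optimality of the Parisi measure}
\label{a:opt}

We prove \eqref{opt} by the standard argument \cite{AC1,JT}. Let $\mu$
minimize $\mathcal P$, and let $\nu$ be another probability measure, with
distribution function $x_\nu$. Let $G_\varepsilon$ solve \eqref{pde} for
$\mu+\varepsilon(\nu-\mu)$. The difference $D=G_\varepsilon-G$ vanishes at
$q=1$ and satisfies
\[
 \partial_qD=-\frac{\beta^2}{2}\bigl[D''+x\,(G'+G_\varepsilon')\,D'
 +\varepsilon\,(x_\nu-x)\,G_\varepsilon'^2\bigr].
\]
Let $X_\varepsilon$ start at zero, with noise $\beta\,dW$ and drift
$\frac12\beta^2x\,(G'+G'_\varepsilon)$. It\^o's formula, applied first to step
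measures and extended by Regularity, gives
\[
 D(0,0)=\frac{\varepsilon\beta^2}{2}\int_0^1(x_\nu-x)(q)\;
 \E\,G_\varepsilon'(q,X_\varepsilon(q))^2\,dq .
\]
As $\varepsilon\to0$, $G'_\varepsilon\to G'$ and $X_\varepsilon\to X$
uniformly. The derivative of $\mathcal P$ in the direction $\nu-\mu$ is
therefore
\[
 \frac{\beta^2}{2}\int H\,d(\nu-\mu),\qquad
 H(q)=\int_q^1\bigl[\E m(u)^2-u\bigr]\,du .
\]
It is nonnegative for every $\nu$, so every point of $S$ minimizes $H$ on
$[0,1]$.

By \eqref{edge}, $H$ is of class $C^2$, with $H'(q)=q-\E m(q)^2$ and
$H''(q)=\lambda(q;q,q)$. The point $1$ is not a minimizer, since $H'(1)>0$. At
the other end $H'(0)=0$, since $G$ is even. Hence $H'=0$ and $H''\ge0$ at every
minimizer, which is \eqref{opt}.

\section{Bounds on the largest overlap}
\label{a:alpha}

We prove \eqref{alpha} under (C), following \cite[Section~2]{Che}.

Consider first a step measure with $Q_0>0$ and $Q_R=q_c$. By \eqref{step}, the
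density of $X_r$ is $e^{p_rG_r}\psi_r$. Here $\psi_0$ is a centred Gaussian,
and $\psi_{r+1}$ is the convolution of $\psi_re^{-(p_{r+1}-p_r)G_r}$ with a
centred Gaussian. Each $G_r$ is even and convex. Products and convolutions
preserve the class of nonnegative even functions that are nonincreasing in
$|y|$. So $X_R$ has density $\psi(y)\cosh y$ with $\psi$ in this class.
Chebyshev's correlation inequality for the weight $dy/\cosh y$ gives
\[
 \frac{\E\chi(q_c)^2}{\E\chi(q_c)}
 =\frac{\int\psi\,(\cosh y)^{-3}dy}{\int\psi\,(\cosh y)^{-1}dy}
 \ge\frac{\int(\cosh y)^{-3}dy}{\int(\cosh y)^{-1}dy}=\frac12 .
\]
The inequality passes to the Parisi measure by approximation. There
$\beta^2\E\chi(q_c)^2=1$, so $\alpha\le2$.

Next, $\E\chi(q)^2$ is constant on $[0,q_c]$. By \eqref{ito}, this gives
$\E\,G'''(q,X(q))^2=2x(q)\,\E\chi(q)^3$ for $q<q_c$. Let $q\uparrow q_c$, where
$G'''^2=4\chi^2(1-\chi)$. We obtain $\beta^2\E\chi(q_c)^3=2/(2+x_c)$. The
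inequality $(\E\chi^2)^2\le\E\chi\;\E\chi^3$ now gives $\alpha\ge1+x_c/2$.

\end{document}
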